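# A Shorter Proof of the Approximation Bound for Matching Three Groups with Near-Fine Balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observational study with two comparisons may require matched blocks containing one unit from a first group, $\rho$ units from a second and $\kappa$ units from a third. Karmakar, Small and Rosenbaum (2019) build such blocks, subject to near-fine balance, by solving two matching problems in succession. They prove that the total distance is at most $1+\max(\rho,\kappa)$ times the minimum, provided that distances are nonnegative and obey one triangle inequality. Their proof passes through an auxiliary design spliced together from the computed design and an optimal one. This note proves the same theorem, under the same hypotheses, without that construction. The cost matrix of the second matching problem is bounded entry by entry, and the theorem follows on taking minima. The argument also yields a lower bound on the optimal distance that can be computed in polynomial time. An example shows that, under these hypotheses, the algorithm's factor cannot be reduced for any $\rho$ and $\kappa$.

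**Keywords:** Approximation algorithm; assignment problem; fine balance; multiple control groups; observational study.

## 1 Guarantees for designs built one group at a time

### 1.1 From two groups to three

Two groups can be matched optimally in polynomial time (Rosenbaum 1989). This remains true if a nominal covariate must be balanced exactly, or as nearly as the data allow (Rosenbaum, Ross and Silber 2007; Yang et al. 2012). With three groups the problem is NP-hard, even for groups of equal size and distances that satisfy the triangle inequalities (Crama and Spieksma 1992). For that case, Crama and Spieksma gave algorithms based on successive two-group assignments, with approximation factors $3/2$ and $4/3$. Bandelt, Crama and Spieksma (1994) treated more groups. Nattino et al. (2021) developed an iterative method of forming matched triples in observational studies.

Karmakar, Small and Rosenbaum (2019), cited below as KSR, extended the approach of Crama and Spieksma to unequal groups, multiple controls and near-fine balance. Their main result, Proposition 1 of their paper, is the subject of this note.

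### 1.2 Comparing matrices instead of designs

The proof in KSR involves three designs: the computed one, an optimal one, and a compromise that takes its second group from the former and its third group from the latter. It bounds the computed design by the compromise, and then relates the two parts of the compromise to the optimal design. That proof is already short, and it is the only proof in this generality known to me.

The proof below works inside the two-group problem that the algorithm solves last. Each entry of that problem's cost matrix is at most a constant for its row plus a multiple of an original distance. Row constants add the same amount to every match, so this one inequality bounds the cost of the last step.

The ingredients are familiar. The harmlessness of row constants underlies the Hungarian method (Kuhn 1955). Controlling all distances in a block by the distances to one central unit is the idea behind the hub heuristics of Bandelt et al. (1994), and Zhang, Mackay and Baiocchi (2020, §3) use it for subclassification with doses. The algorithm and its approximation factor are due to KSR. What is offered here is a more direct route to that factor.

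## 2 Motivating example: matching on age

Suppose the three groups have ages $\{30,40\}$, $\{28,43,50\}$ and $\{31,37,44\}$. Distance is the absolute difference in age, and two triples are wanted. The best match of the first group to the second pairs 30 with 28 and 40 with 43, at a cost of $2+3=5$. The cost of adding a member of the third group to one of these pairs is the sum of that person's distances to both members of the pair. These costs form the matrix on the left below:

$$
\begin{pmatrix}4&16&30\\ 21&9&5\end{pmatrix}
\;\le\;
\begin{pmatrix}2&2&2\\ 3&3&3\end{pmatrix}
+2\begin{pmatrix}1&7&14\\ 9&3&4\end{pmatrix}.
$$

On the right are the distances within the two pairs, repeated along rows, and the distances from the first group to the third. The best match in the last matrix costs $1+3=4$. The best match on the left therefore costs at most $5+2\times4$, and the finished triples cost at most $2(5+4)$. No two disjoint triples cost less than $5+4$, so the factor is at most 2. The general proof is this same calculation.

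## 3 Problem, algorithm, and proof

### 3.1 Designs and distances

The groups are disjoint sets $\mathcal I$, $\mathcal J$, $\mathcal K$ of sizes $I\le J\le K$. Fix positive integers $\rho\le J/I$ and $\kappa\le K/I$. For $i\in\mathcal I$, $j\in\mathcal J$ and $k\in\mathcal K$, there are distances $\delta_{ij},\delta'_{ik},\delta''_{jk}\in[0,\infty]$. As in KSR, the only further assumption is

$$
\delta''_{jk}\le\delta_{ij}+\delta'_{ik}\qquad\text{for all } i,j,k. \tag{1}
$$

A *match to $\mathcal J$* is a set $P\subseteq\mathcal I\times\mathcal J$ in which each $i$ occurs exactly $\rho$ times and each $j$ at most once. A *match to $\mathcal K$* is a set $Q\subseteq\mathcal I\times\mathcal K$ in which each $i$ occurs exactly $\kappa$ times and each $k$ at most once. Write $P_i$ and $Q_i$ for the sets of partners of $i$. For a matrix $x$, write $x(P)$ or $x(Q)$ for the sum of its entries over the match.

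A *$(\rho,\kappa)$-design* is a pair $\mathcal B=(P,Q)$, whose blocks are the sets $\{i\}\cup P_i\cup Q_i$. Its total distance is

$$
\delta_{\mathcal B}=\delta(P)+\delta'(Q)+\sum_{i\in\mathcal I}\,\sum_{j\in P_i}\,\sum_{k\in Q_i}\delta''_{jk}. \tag{2}
$$

### 3.2 Near-fine balance

Every unit belongs to one of $C\ge1$ categories. Before matching, category $c$ contains $f_{c1}$, $f_{c2}$ and $f_{c3}$ units of the three groups. Put $f_{c\min}=\min(f_{c1},\,f_{c2}/\rho,\,f_{c3}/\kappa)$. A design is *near-fine* if, from every category $c$, it uses at least $f_{c\min}$ units of $\mathcal I$, at least $\rho f_{c\min}$ units of $\mathcal J$, and at least $\kappa f_{c\min}$ units of $\mathcal K$.

The first requirement always holds, since all of $\mathcal I$ is used. Let $\mathcal M$ be the set of matches to $\mathcal J$ that meet the second, and let $\mathcal M'$ be the set of matches to $\mathcal K$ that meet the third. The near-fine designs are then exactly the members of $\mathcal M\times\mathcal M'$.

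Both sets are nonempty. For $\mathcal M$, take $\min(\rho f_{c1},f_{c2})\ge\rho f_{c\min}$ units of $\mathcal J$ from each category $c$. This takes at most $\rho I\le J$ units. Add others until there are $\rho I$, and give $\rho$ of them to each $i$. The same construction works for $\mathcal M'$.

### 3.3 The two-step algorithm

In this notation, the algorithm of KSR is as follows. Ties may be broken in any way.

**Step 1:** Choose $P\in\mathcal M$ to minimize $\delta(P)$.

**Step 2:** With $P$ fixed, set $w_{ik}=\delta'_{ik}+\sum_{j\in P_i}\delta''_{jk}$. Choose $Q\in\mathcal M'$ to minimize $w(Q)$, and return $\mathcal B=(P,Q)$.

KSR phrase Step 1 in terms of "acceptable" sets of partial blocks, meaning those that extend to some near-fine design. By §3.2, these are the members of $\mathcal M$. By (2), the returned design has $\delta_{\mathcal B}=\delta(P)+w(Q)$.

### 3.4 The bound and its proof

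Let $\mu$ be the minimum of $\delta(\cdot)$ over $\mathcal M$, and let $\mu'$ be the minimum of $\delta'(\cdot)$ over $\mathcal M'$. These are the optimal values of two ordinary two-group problems. The outer inequality in (3) is the theorem of KSR.

**Proposition 1.** *Assume that the distances lie in $[0,\infty]$ and satisfy (1). Let $\overline{\mathcal B}$ be a near-fine $(\rho,\kappa)$-design of minimum total distance. Steps 1 and 2 return a near-fine $(\rho,\kappa)$-design $\mathcal B$ with*

$$
\delta_{\mathcal B}\;\le\;(1+\kappa)\,\mu+(1+\rho)\,\mu'\;\le\;\{1+\max(\rho,\kappa)\}\,\delta_{\overline{\mathcal B}}. \tag{3}
$$

**Proof.** The design lies in $\mathcal M\times\mathcal M'$, so it is near-fine. Put $a_i=\sum_{j\in P_i}\delta_{ij}$, so that $\sum_i a_i=\delta(P)=\mu$. Summing (1) over $j\in P_i$ and adding $\delta'_{ik}$ gives

$$
w_{ik}\le a_i+(1+\rho)\,\delta'_{ik}\qquad\text{for all } i,k. \tag{4}
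$$

Every match in $\mathcal M'$ takes $\kappa$ entries from each row, so the terms $a_i$ contribute $\kappa\mu$ to every match. Summing (4) over a match and minimizing both sides over $\mathcal M'$ therefore gives $w(Q)\le\kappa\mu+(1+\rho)\mu'$. Adding $\delta(P)=\mu$ proves the first inequality in (3). The second holds because, by (2), every near-fine design has total distance at least $\mu+\mu'$. ∎

The proof uses no subtraction, so infinite distances need no separate treatment.

### 3.5 No smaller factor is valid

KSR show that their factor is best possible when $\rho=\kappa=1$. The following example does so for every $\rho$ and $\kappa$.

Take $C=1$, $I=1$, $J=2\rho$ and $K=2\rho+\kappa$, so that every design is near-fine. Fix $s,t\ge0$ and $\epsilon>0$, and let $\delta'_{ik}=t$ for every $k$. Split $\mathcal J$ into two sets of size $\rho$, and for all $k$ put

$$
(\delta_{ij},\,\delta''_{jk})=
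\begin{cases}
(s,\;s+t) & \text{for } j \text{ in the first set},\\
(s+\epsilon,\;0) & \text{for } j \text{ in the second set}.
\end{cases}
$$

Then (1) holds, $\mu=\rho s$ and $\mu'=\kappa t$. Step 1 must select the first set, so

$$
\delta_{\mathcal B}=\rho s+\kappa t+\rho\kappa(s+t)=(1+\kappa)\mu+(1+\rho)\mu'.
$$

Thus the first inequality in (3) is an equality. A design that selects the second set costs only $\rho(s+\epsilon)+\kappa t$. As $\epsilon\to0$, the ratio $\delta_{\mathcal B}/\delta_{\overline{\mathcal B}}$ tends to $1+\kappa$ when $(s,t)=(1,0)$, and to $1+\rho$ when $(s,t)=(0,1)$.

This example concerns the hypotheses of Proposition 1. It makes no claim about the smaller class of distances that satisfy all the triangle inequalities of a metric.

## 4 Carrying out the two steps in polynomial time

Proposition 1 does not depend on how the minima are found. For completeness, this section verifies the $O(K^3)$ running time stated by KSR, using auxiliary rows and columns in the manner of Rosenbaum et al. (2007) and Yang et al. (2012).

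One standard result is needed. Given an $n\times n$ array in which some cells are permitted and carry finite costs, $O(n^3)$ arithmetic operations suffice to find a cheapest one-to-one assignment of rows to columns using permitted cells, or to determine that none exists (Korte and Vygen 2012, Chapter 11).

Consider Step 2. Forming $w$ takes $O(\rho IK)=O(K^2)$ operations. Put $m_c=\lceil\kappa f_{c\min}\rceil$ and $m=\sum_c m_c$. Since $m_c\le\min(\kappa f_{c1},f_{c3})$, we have $m\le\kappa I$. Build the following array.

- The rows are $\kappa$ copies of each $i\in\mathcal I$, together with $f_{c3}-m_c$ discard rows for each category $c$.
- The columns are the units of $\mathcal K$, together with $\kappa I-m$ blanks.
- A copy of $i$ may take unit $k$ at cost $w_{ik}$, if that cost is finite. A discard row for category $c$ may take a unit of category $c$, or any blank, at cost zero.

The array is square, of order $K+\kappa I-m\le2K$. In any assignment, at most $f_{c3}-m_c$ units of category $c$ are discarded, so the copies define a member of $\mathcal M'$ with the same cost. Conversely, take a member of $\mathcal M'$ of finite cost and give its $K-\kappa I$ unused units to discard rows of their own categories. Exactly $(K-m)-(K-\kappa I)=\kappa I-m$ discard rows remain, and these take the blanks.

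A cheapest assignment therefore solves Step 2. If no assignment exists, every member of $\mathcal M'$ has infinite cost, and the match constructed in §3.2 is optimal. Step 1 is handled in the same way, with $\mathcal J,\rho,\delta,f_{c2}$ in place of $\mathcal K,\kappa,w,f_{c3}$.

## 5 Discussion

### 5.1 What has been removed

After stating the triangle inequality, the proof in KSR defines the compromise design and makes four comparisons involving it, their displays (4)–(7). These compare it with the computed design, bound its cross distances, and transfer each of its two parts to the optimal design. Here those steps are replaced by the entrywise inequality (4) and one minimization. No units are exchanged between designs, and the blocks of the optimal design are never examined.

The two arguments are related. Both rest on (1) and on the optimality of each step, and the weights $1+\kappa$ and $1+\rho$ already appear in an intermediate line of KSR. The saving comes from applying (1) to the matrix before any units of $\mathcal K$ are chosen. What is left is a comparison of two objective functions on the same set of two-group matches.

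### 5.2 Checking a particular design

The proof shows that $\mu+\mu'\le\delta_{\overline{\mathcal B}}\le\delta_{\mathcal B}$. Step 1 supplies $\mu$, and one more two-group match supplies $\mu'$ in $O(K^3)$ operations. When $0<\mu+\mu'<\infty$, an investigator can therefore report $\delta_{\mathcal B}/(\mu+\mu')$ as a guarantee for the data at hand. By (3), this ratio never exceeds $1+\max(\rho,\kappa)$. In §2 it is $14/9$.

### 5.3 Other constraints

The categories play no part in §3.4. Inequality (3) therefore holds for any nonempty families $\mathcal M$ and $\mathcal M'$ of matches to $\mathcal J$ and $\mathcal K$, with $\overline{\mathcal B}$ optimal over $\mathcal M\times\mathcal M'$, provided that (1) holds and both steps are solved exactly. Other families need not permit a polynomial running time, and constraints that link the choice of $P$ to the choice of $Q$ are not covered.
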